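# The Signature Method Is Superlinear on Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balinski's signature method solves an $n\times n$ assignment problem in at most $(n-1)(n-2)/2$ pivots. This paper shows that, for independent exponential costs and the prescribed initial tree, it takes at least a constant times $n^{3/2}$ pivots in expectation. The bound holds even if the targets are chosen with full knowledge of the costs and the method stops at the first tree that contains an assignment.

> "But to us, probability is the very guide of life."
>
> J. BUTLER (1736).

HOW much better than its worst case is the signature method? Balinski [1985] showed that his bound of $(n-1)(n-2)/2$ pivots is attained, but on a very special matrix. For random costs there is a tempting calculation. At level $k$ the method pivots until an incoming edge meets one of the $k$ rows of degree 1. If all rows were equally likely to be met, the level would take about $n/k$ pivots and the whole run about $n\log n$.

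Estimates of this order have been put forward for close relatives of the method. Balinski [1986] argued that a variant guided by column degrees averages at most $n\log n$ pivots. Kleinschmidt, Lee and Schannath [1987] identified the signature method with the algorithm of Hung and Rom [1980], and obtained $O(n^2\log n)$ average work for a modification of it, under assumptions on the probability model. For the original method I know of no earlier superlinear lower bound on the average number of pivots with independent, identically distributed costs.

For that method, with exponential costs, the tempting calculation is wrong by a power of $n$. A positive fraction of the levels take $\Omega(\sqrt n)$ pivots each in expectation, where the calculation predicts a constant. Better targets do not remove the obstacle, and neither does primal accounting. Nor does any other way of pivoting within a level, because the trees that begin and end the level differ in that many edges.

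A direct analysis is awkward, since each pivot conditions the costs seen by the next. The proof instead identifies a family of trees that a level cannot avoid, and counts them. The count reduces to the length of a path in a weighted random spanning tree.

Several tools are borrowed. The perturbed flows of Section 2 are those behind the strongly feasible and alternating bases of Cunningham [1976] and Barr, Glover and Klingman [1977]. Caracciolo, Sicuro and Sportiello [2026] study the tree obtained by reading nodes of degree 2 as edges. The change of variables in Section 4 is of the kind used by Mordant [2026] and D'Ambrosio [2026] to describe the optimal tree and its potentials. Here it is applied to trees met on the way to the optimum. Distances of order $\sqrt n$ are familiar for uniform random trees (Aldous [1991]), and the weighted estimate needed here is proved in Section 5.

## 1. FIXING THE TERMS

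The costs $c_{ij}$ are independent exponential variables of mean 1. Write $b_j=c_{1j}$ for the first row, and let $a$ be the column with the largest $b_j$.

A spanning tree of the complete bipartite graph on rows and columns determines *potentials* $\mathbf u,\mathbf v$ by $u_1=0$ and $u_i+v_j=c_{ij}$ on its edges. It is *feasible* if $u_i+v_j\le c_{ij}$ everywhere. Almost surely the matrix is *generic*: no cycle has alternating cost sum zero. Equality then holds only on the tree.

A *leaf* will mean a row other than row 1 that has degree 1. The *load* of a tree is the vector $\kappa$, where $\kappa_j$ is the number of leaves attached to column $j$. A tree is *plain* if every row other than row 1 has degree 1 or 2. It is a *$g$-tree* if the same holds except that row $g\ne1$ has degree 3. Counting edges shows that row 1 has degree $|\kappa|+1$ in a plain tree and $|\kappa|$ in a $g$-tree, where $|\kappa|=\sum_j\kappa_j$.

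The *home* of row $i\neq1$ is the column that minimizes $c_{ij}-b_j$. A *standard tree of level $k$* is a feasible plain tree with $k$ leaves, each attached to its home.

The signature method runs as follows. Its initial tree joins row 1 to every column and every other row to its home. At level $k=n-1,\dots,2$ it selects a leaf as *target* and takes row 1 as *source*. A pivot deletes the first edge of the path from the source to the target. It then inserts the edge of least reduced cost $c_{ij}-u_i-v_j$ from a row in the target's component to a column in the other component. If that row was a leaf, the level ends. Otherwise it becomes the source and another pivot is made.

No leaf is ever created or moved, so each level begins and ends with a standard tree. Define two quantities.

* $N$ is the least number of pivots in a run, over all choices of targets, when a run is stopped as soon as its tree contains an assignment.
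* $D=\sum_{k=2}^{n-1}D_k$, where $D_k$ is the least value of $|T\setminus T'|$ over standard trees $T$ of level $k$ and $T'$ of level $k-1$.

Any sequence of single edge exchanges that visits a standard tree of every level in turn has length at least $D$, whether or not its other trees are feasible.

**THEOREM 1.** *Let the costs be independent exponential variables of mean 1. For every $\eta>0$ there is $\gamma>0$ such that, for all large $n$,*
$$E[N\mid \mathbf b]\ge\gamma n^{3/2}\quad\text{and}\quad E[D\mid \mathbf b]\ge\gamma n^{3/2}$$
*for a set of first rows $\mathbf b$ of probability at least $1-\eta$. In particular, $EN$ and $ED$ are $\Omega(n^{3/2})$.*

## 2. TREES THAT CANNOT BE AVOIDED

A *flow* on a forest is a nonnegative matrix supported on its edges. The first lemma allows any number of rows.

**LEMMA 1.** *Let the matrix be generic.*

*(i) If two feasible trees carry flows with the same row and column sums, and one of the flows is positive on its whole tree, then the trees coincide.*

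*(ii) For each load there is at most one feasible plain tree and, for each $g$, at most one feasible $g$-tree.*

*Proof.* (i) Both flows and both sets of potentials are optimal for the same transportation problem. By complementary slackness, every edge of the positive flow is tight for the potentials of the other tree, and so belongs to it.

(ii) Root the tree at row 1, and let $\varepsilon$ be the reciprocal of the number of rows. Send one unit from each row to each of its children, and one unit from each leaf to its parent. Then, for every row $i\ne1$, alternately add and subtract $\varepsilon$ along the path from $i$ to the root.

The result is positive on every edge. Column $j$ has sum $1+\kappa_j$. Each row other than row 1 has sum $1+\varepsilon$, except that $g$, if present, has sum $2+\varepsilon$. These determine the sum of row 1, so (i) applies. ∎

Let $\mathbf e_j$ denote a unit vector. A *bridge tree of level $k$* is a $g$-tree, for some $g$, that has load $k\mathbf e_a$ and in which $g$ lies on the path from row 1 to $a$. Let $L_k$ be the number of feasible bridge trees of level $k$. By Lemma 1, $L_k<n$.

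**LEMMA 2.** *Suppose level $k\ge2$ begins with a tree $T_0$ of load $k\mathbf e_a$ and produces $T_1,\dots,T_r$. Then $|T_0\setminus T_r|=r\ge L_k$.*

*Proof.* Let $F_i$ be the forest left by the $i$th deletion, and $Q_i$ its component containing the target. Since the target is a leaf at $a$, this component contains $a$ and all $k$ leaves. The only edge of $T_i$ leaving $Q_i$ is the incoming edge, whose row is the next source. Hence $Q_1\supset Q_2\supset\cdots$, and these are subtrees of $T_0$ that avoid row 1.

Every deleted edge therefore belongs to $T_0$. Its row lies outside the current and all later $Q_i$, so the edge cannot return. This gives $|T_0\setminus T_r|=r$.

Call a flow a *$\lambda$-flow* if the rows other than row 1 have sum $1+\varepsilon$, the columns other than $a$ have sum 1, and column $a$ has sum $k+\lambda$. Here $\varepsilon=1/n$. By the proof of Lemma 1, $T_0$ carries a 1-flow and $T_r$ a 0-flow.

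Consider any spanning forest with two components, one containing row 1 and the other containing $a$, in which $k$ leaves are attached to $a$ and the remaining rows other than row 1 have degree 2. Root its components at row 1 and at $a$, and apply the construction of Lemma 1. This yields a $\lambda$-flow that is positive on the whole forest. The value $\lambda\in[0,1]$ is $\varepsilon$ times the number of rows in the component of $a$.

Each $F_i$ is such a forest. The values of $\lambda$ for which a given tree carries a $\lambda$-flow form an interval, and the intervals of $T_{i-1}$ and $T_i$ meet because both trees contain $F_i$. So the intervals of $T_0,\dots,T_r$ cover $[0,1]$.

Now take a feasible bridge tree. Deleting either of the two edges at $g$ on the path from row 1 to $a$ leaves a forest of the kind just considered. The average of the two resulting flows is a $\lambda$-flow, with $\lambda\in[0,1]$, that is positive on the whole tree. By Lemma 1(i) the tree is one of the $T_i$, and it is not $T_0$. ∎

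Let $U_k$ be the event that every standard tree of level $k$ or $k-1$ has all its leaves at $a$. On $U_k$ these two standard trees are unique, so $D_k\ge L_k$. Moreover, every tree met before level $k$ ends has at least two leaves at $a$, and so contains no assignment. Therefore
$$\min(N,D)\ \ge\ \sum_{k=2}^{n-1}L_k\,\mathbf 1(U_k).\tag{1}$$

## 3. NEUTRALIZING THE TARGETS

This section shows that the indicators in (1) cost only a constant factor when $k/n$ is small. The reason is that $L_k$ depends only on the small entries of the matrix, while $U_k$ can be secured using only the large ones.

Fix $0<\tau\le1/2$ and put
$$q_j=\exp\Big(-\sum_l(b_l-b_j-\tau)^+\Big).$$
Call $\mathbf b$ *good* if:

* (a) no interval of length $1/n$ contains more than $\log n$ of the $b_j$;
* (b) at least $\tau n/8$ of the $b_j$ are at most $\tau/4$;
* (c) $b_a-b_j\ge2\tau$ for all $j\ne a$, and $\sum_{j\ne a}q_j\le1/\tau$.

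**LEMMA 3.** *The first row is good with probability at least $1-7\tau-o(1)$.*

*Proof.* With probability $1-o(1)$ all $b_j$ are below $2\log n$. A fixed interval of length $2/n$ contains $t$ or more of them with probability at most $2^t/t!$. A union bound over $O(n\log n)$ intervals gives (a). Since $1-e^{-\tau/4}\ge\tau/5$, the law of large numbers gives (b).

Order the entries as $b_{(1)}>b_{(2)}>\cdots$. The variables $E_i=i\,(b_{(i)}-b_{(i+1)})$ are independent exponentials of mean 1, and
$$\sum_{l<j}(b_{(l)}-b_{(j)})=E_1+\dots+E_{j-1}.$$
Hence $E\sum_{j\ne a}q_j\le\sum_{i\ge1}(e^{\tau}/2)^i<5$. The two parts of (c) thus fail with probabilities at most $2\tau$ and $5\tau$. ∎

From now on a good $\mathbf b$ is fixed, and all probabilities are conditional on it. Constants, and the meaning of "large $n$," depend only on $\tau$.

Call an entry *cheap* if it is at most $\tau/4$. Let $G$ be the event that every row and every column has at least $\tau n/8$ cheap entries, and that every submatrix with at least $\tau n/16$ rows and at least $\tau n/16$ columns has a cheap entry. By (b), Chernoff's bound and a union bound over at most $4^n$ submatrices, $\Pr(G)\ge1-e^{-\Omega(n)}$.

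Let $\hat{\mathbf c}$ be the matrix with first row $\mathbf b$ and other entries $\min(c_{ij},\tau)$. It determines whether $G$ occurs.

**LEMMA 4.** *On $G$, a tree with at most $\tau n/32$ leaves is feasible for $\mathbf c$ if and only if it is feasible for $\hat{\mathbf c}$. Such a feasible tree does not contain the edge $(1,a)$.*

*Proof.* Suppose the tree is feasible for either matrix. Root it at row 1 and match every row that is not a leaf to one of its children. At most $\tau n/32$ rows, and equally many columns, are unmatched. Matched pairs satisfy $u_i+v_j\ge0$.

Let $u^*=\max_i u_i$. The cheap entries of a maximizing row give at least $\tau n/8$ columns with $v_j\le\tau/4-u^*$. Their mates give at least $\tau n/16$ rows with $u_i\ge u^*-\tau/4$.

All but fewer than $\tau n/16$ columns have a cheap entry in these rows, and so satisfy $v_j\le\tau/2-u^*$. Using the matching again, all but fewer than $\tau n/8$ rows satisfy $u_i\ge u^*-\tau/2$. Every column has a cheap entry in such a row. Therefore
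$$u_i+v_j\le3\tau/4\quad\text{for all }i,j.$$
So the two matrices agree on the tree, and the potentials are feasible for both. Also $u_1+v_a<\tau<b_a$. ∎

**LEMMA 5.** *There is $p=p(\tau)>0$ such that $\Pr(U_k\mid\hat{\mathbf c})\ge p$ on $G$, for $2\le k\le\tau n/32$.*

*Proof.* Fix $\hat{\mathbf c}$ in $G$. The truncated entries are $\tau$ plus independent exponentials. By Lemma 4, the feasible plain trees with $k$ or $k-1$ leaves are already determined. By Lemma 1, at most two of them have a given vector $\kappa'=(\kappa_j)_{j\ne a}$.

For such a tree $T$ with $\kappa'\ne0$, let $A_T$ be the event that
$$c_{il}\ge b_l-b_j\quad\text{for every column $l$ and every leaf $i$ attached to a column $j\ne a$.}$$
If $T$ is standard then $A_T$ occurs, because a row with home $j$ has $c_{il}-b_l\ge c_{ij}-b_j\ge-b_j$. So $U_k$ holds if no $A_T$ occurs.

For $i\neq1$ we have $\Pr(c_{il}\ge t\mid\hat{\mathbf c})\le e^{-(t-\tau)^+}$. Hence
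$$\Pr(A_T\mid\hat{\mathbf c})\le q^{\kappa'}:=\prod_{j\ne a}q_j^{\kappa_j}.$$
The complements of the $A_T$ are decreasing events in independent variables. By the inequality of Harris [1960], the probability of their intersection is at least the product of their probabilities.

Put $\rho=1/(1-e^{-\tau})$. By (c), each $q_j\le e^{-\tau}$, and $1-x\ge e^{-\rho x}$ for $0\le x\le e^{-\tau}$. Thus $\sum_{\kappa'}q^{\kappa'}=\prod_{j\ne a}(1-q_j)^{-1}\le e^{\rho/\tau}$, and
$$\Pr(U_k\mid\hat{\mathbf c})\ge\prod_{\kappa'\ne0}(1-q^{\kappa'})^2\ge\exp(-2\rho e^{\rho/\tau})=:p.\qquad∎$$

By Lemma 4, $L_k\mathbf 1(G)$ is a function of $\hat{\mathbf c}$. Since $L_k<n$, it follows that, uniformly for $2\le k\le\tau n/32$,
$$E[L_k\mathbf 1(U_k)]\ \ge\ p\,E[L_k\mathbf 1(G)]\ \ge\ p\,EL_k-o(1).\tag{2}$$
It remains to bound $EL_k$, a quantity that makes no reference to the algorithm.

## 4. WEIGHING THE TREES

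For $\mathbf v\in\mathbb R^n$ define
$$S(u)=\exp\Big(-\sum_l(u+v_l)^+\Big),\qquad w_j=\int_{-v_j}^\infty S(u)\,du.$$
If $\mathbf z$ is a fresh row of independent exponentials, then $S(u)$ is the probability that $\min_l(z_l-v_l)>u$, and $w_j$ is the probability that the minimum is attained at $j$. So the $w_j$ are positive and sum to 1. For a set $Y$ of columns put $w(Y)=\min_{j\in Y}w_j$, and write $w_{xy}$ for $w(\{x,y\})$.

For a set $B$ of columns let
$$V(B)=\{\mathbf v:\ v_j=b_j\text{ for }j\in B,\ \ v_j\le b_j\text{ for }j\notin B\},$$
with Lebesgue measure in the coordinates outside $B$.

**LEMMA 6.** *Let the matrix consist of $\mathbf b$ and any number of independent exponential rows. Let $T$ be a spanning tree in which row 1 has neighbor set $B$ and row $i\ne1$ has neighbor set $Y_i$. For measurable $F\ge0$,*
$$E[F(\mathbf v)\,\mathbf 1(T\text{ feasible})]=\int_{V(B)}F(\mathbf v)\prod_{i\ne1}w(Y_i)\,d\mathbf v .$$

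*Proof.* Change variables from the costs of the tree edges outside row 1 to the potentials $u_i$, $i\ne1$, and $v_j$, $j\notin B$. Order the nodes away from row 1 and pair each with its parent edge. The transformation is then triangular with unit diagonal.

For row $i\neq 1$, the density of its tree entries times the probability that its other entries satisfy their constraints is
$$S(u_i)\,\mathbf 1\big(u_i+v_j>0\text{ for all }j\in Y_i\big).$$
Its integral over $u_i$ is $w(Y_i)$. The constraints of row 1 define $V(B)$. ∎

Let $H$ be the complete graph on the columns, with edge weights $w_{xy}$ and with $B$ identified to a single node. Parallel edges are kept and loops discarded. The *weight* of a spanning tree of $H$ is the product of its edge weights. Let $Z=Z(B,\mathbf v)$ be the total weight of these spanning trees.

Fix $k\ge2$, and write $\int\cdots d\mu$ for $\sum_{|B|=k}\int_{V(B)}\cdots d\mathbf v$. Given a load $\kappa$, consider a matrix with first row $\mathbf b$ and $m=n-k+|\kappa|$ random rows. In a plain tree of load $\kappa$ for this matrix, row 1 has $k$ neighbors. The other rows of degree 2, read as edges between columns, form a spanning tree of $H$. Each such spanning tree arises from $m!/\prod_j\kappa_j!$ labelings of the rows. At most one plain tree of load $\kappa$ is feasible, so Lemma 6 gives
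$$\int\prod_jw_j^{\kappa_j}\;Z\,d\mu\ \le\ \frac{\prod_j\kappa_j!}{(n-k+|\kappa|)!}.\tag{3}$$

Return to the $n\times n$ matrix. By the same count,
$$d\nu=\frac{(n-1)!}{(k-1)!}\,w_a^{k-1}Z\,d\mu$$
is the distribution of $(B,\mathbf v)$ for the feasible plain tree of load $(k-1)\mathbf e_a$. Its total mass is the probability that this tree exists. Apply (3) to the loads $(k-1)\mathbf e_a+6\mathbf e_j$, $k\mathbf e_a$ and $(k-2)\mathbf e_a$ to obtain
$$\int (nw_j)^6d\nu\le720\quad(j\ne a),\qquad\int w_a\,d\nu\le\frac kn,\qquad\int\frac{d\nu}{w_a}\le\frac{2n}k.\tag{4}$$

Set $K=6000/p$ and $\alpha=\min(p/16,\tau/32)$. From now on $K\le k\le\alpha n$ and $n$ is large. Put $\xi_j=\max(1,nw_j)$. Call $(B,\mathbf v)$, with $|B|=k$ and $\mathbf v\in V(B)$, *regular* if
$$a\notin B,\qquad\sum_{j\ne a}\xi_j^6\le Kn,\qquad\frac k{Kn}\le w_a\le\frac12 .$$
Note that regularity implies $w_a\ge1/n$.

**LEMMA 7.** *The regular pairs have $\nu$-measure at least $p/4$.*

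*Proof.* On $G\cap U_k$, any run produces a feasible plain tree of load $(k-1)\mathbf e_a$, and $a\notin B$ by Lemma 4. So $\nu(a\notin B)\ge p/2$. By (4) and Markov's inequality, the other conditions fail on a set of measure at most $721/K+2/K+2k/n\le p/4$. ∎

Although $B$ may be large, few of its columns have appreciable weight. Let
$$B'=\{j\in B:\ w_j\ge n^{-3}\},\qquad M=\sum_{j\in B'}\xi_j .$$

**LEMMA 8.** *For a regular pair, $M=O(n^{1/3}\log^2n)$.*

*Proof.* Put $\theta=K^{1/6}n^{-5/6}$. For $j\ne a$, regularity gives $w_j\le\theta$ and $\xi_j\le n\theta$. Choose $x$ with $S(-x)=1/4$. If $v_j\ge x$ then $w_j\ge(v_j-x)/4$. Hence $v_j\le x+4\theta$ for every $j\ne a$.

With probability $3/4$ a fresh row has $\min_l(z_l-v_l)\le-x$, and the minimizing column then has $v_l\ge x$. Since $w_a\le1/2$, the columns $l\ne a$ with $v_l\ge x$ have total weight at least $1/4$. Their number $d$ is therefore at least $1/(4\theta)$.

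It follows that $S(u)\le e^{-d(u+x)}$ for $u\ge-x$, and so $w_j\le e^{-d(x-v_j)}$ when $v_j<x$. Thus every $j\in B'$ has $v_j\ge x-12\theta\log n$.

The numbers $b_j=v_j$, $j\in B'$, consequently lie in an interval of length $O(\theta\log n)$. By (a), $|B'|=O(n\theta\log^2n)$. Multiplying by $n\theta$ gives the bound. ∎

## 5. A LONG PATH

The following description of a path in a random spanning tree is classical. It combines the loop-erased walk description of Pemantle [1991] and Wilson [1996] with the Laplacian walk of Lawler [1987]; see Lyons and Peres [2016, Chapter 4].

*In a finite connected graph with positive edge weights, choose a spanning tree with probability proportional to its weight. Condition on an initial segment of its path from a given node to a node $a$. Suppose the segment has node set $P$ and ends at $x\ne a$. Then the next edge is $xy$ with probability proportional to its weight times $f(y)$. Here $f$ is 0 on $P$, is 1 at $a$, and at every other node is the weighted average of its values at the neighbors.*

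Fix a regular pair and a column $l\notin B\cup\{a\}$. Choose a spanning tree of $H-l$ with probability proportional to its weight, and write $E_l$ for expectation under this choice. Let
$$\Lambda=\sum_{xy}\frac1{\max(1,nw_{xy})},$$
where the sum is over the edges of the path from $B$ to $a$.

**LEMMA 9.** *For large $n$, $E_l\Lambda\ge\sqrt n/(12000K^5)$.*

*Proof.* Sums in this proof omit column $l$ unless otherwise stated. Let
$$\sigma=\sum_{y\ne a}\min(1/n,w_y).$$
We have $w_y=\xi_y\min(1/n,w_y)$. With $l$ included, regularity and the Cauchy–Schwarz inequality give
$$\frac14\le\Big(\sum_{y\ne a}w_y\Big)^2\le K\sum_{y\ne a}\min(1/n,w_y).$$
Omitting $l$ loses at most $1/n$ from the last sum, so $\sigma\ge1/(5K)$.

*One step.* Suppose the path has so far visited $P=B\cup\{y_1,\dots,y_i\}$, without reaching $a$. With $f$ as above, define
$$\varphi(t)=\sum_y\min(t,w_y)f(y),\qquad\varphi_0=\varphi(1/n).$$
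The function $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$. Hence
$$\min(1,nt)\,\varphi_0\le\varphi(t)\le\max(1,nt)\,\varphi_0 .\tag{5}$$

Let $x=y_i$. If $i=0$, condition instead on the column $x\in B$ from which the first edge leaves. The next column is $y$ with probability $\pi(y)=w_{xy}f(y)/\varphi(w_x)$. Considering the cases $nw_x\ge1$ and $nw_x<1$ shows that $nw_{xy}\le\min(1,nw_x)\min(\xi_x,\xi_y)$. By (5),
$$\pi(y)\le\frac{\min(\xi_x,\xi_y)\,f(y)}{n\varphi_0}.\tag{6}$$

*The next column is light on average.* Let $y\notin P\cup\{a\}$ have $w_y\ge1/n$. The averaging property of $f$, with the term $w_yf(y)$ added to both sides, reads
$$f(y)\sum_z\min(w_y,w_z)=\varphi(w_y).$$
The sum on the left is at least $\sigma$, so $f(y)\le5K\xi_y\varphi_0$. By (6), $\pi(y)\le5K\xi_y^2/n$. Columns with $w_y<1/n$ have $\xi_y=1$. Therefore
$$\sum_{y\ne a}\pi(y)\,\xi_y\le1+\frac{5K}n\sum_{y\ne a}\xi_y^3\le6K^2.\tag{7}$$

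*The next column is seldom $a$.* Summing the averaging equations over all columns outside $P\cup\{a\}$ gives
$$\sum_{z\in P}\varphi(w_z)=\sum_{y\ne a}w_{ay}\,(1-f(y)).$$
Since $w_a\ge1/n$, the right side is at least $\sigma-\varphi_0$. On the left, the columns of $B\setminus B'$ contribute at most $1/n$ in all, because $\varphi(t)\le nt$. By (5), the others contribute at most $(M+X_i)\varphi_0$, where $X_i=\xi_{y_1}+\dots+\xi_{y_i}$. Thus
$$(1+M+X_i)\,\varphi_0\ge\sigma-1/n\ge1/(6K),$$
and (6) gives
$$\pi(a)\le\frac{6K\,\xi_x\,(1+M+X_i)}n .\tag{8}$$

*The first $s$ steps.* Put $s=\lfloor\sqrt n/(240K^3)\rfloor$ and $X^*=24K^2s$. By Lemma 8, $1+M\le X^*$ for large $n$. Let $X$ be the sum of $\xi_y$ over the columns $y\neq a$ entered in the first $s$ steps, or in the whole path if it is shorter. By (7), $E_lX\le6K^2s=X^*/4$. So $X>X^*$ with probability at most $1/4$.

The starting column has $\xi_x\le1+M\le X^*$. Summing (8) over those of the first $s$ steps that start with $X_i\le X^*$ gives
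$$\Pr(a\text{ is reached within $s$ steps and }X\le X^*)\le\frac{12KX^*}n\,(X^*+E_lX)\le\frac{24K(X^*)^2}n\le\frac14 .$$

So with probability at least $1/2$ the path begins with $s$ columns $y_1,\dots,y_s$ different from $a$, and $X\le X^*$. The edge entering $y_i$ contributes at least $1/\xi_{y_i}$ to $\Lambda$. On this event the Cauchy–Schwarz inequality gives $\Lambda\ge s^2/X^*=s/(24K^2)$. Hence $E_l\Lambda\ge s/(48K^2)$, which implies the claim. ∎

## 6. THE COUNT

**THEOREM 2.** *There is $\beta=\beta(\tau)>0$ such that $EL_k\ge\beta\sqrt n$ for all large $n$, every good first row, and all $k$ with $K\le k\le\alpha n$.*

*Proof.* In a bridge tree of level $k$, row 1 has $k$ neighbors, forming a set $B$. Apart from the labels of the rows, the tree is specified by $B$, the triple $Y$ of neighbors of $g$, and the pairs of neighbors of the rows $i\neq1$ of degree 2. For given $B$ and $\mathbf v$, let $Z^*$ be the sum, over all such specifications, of $w(Y)$ times the product of the weights of the pairs. Each specification has $(n-1)!/k!$ labelings. By Lemma 6,
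$$EL_k=\frac{(n-1)!}{k!}\int w_a^kZ^*d\mu=\int\frac{w_a}k\,\frac{Z^*}Z\,d\nu .\tag{9}$$

Fix a regular pair. Below, $l$ ranges over the columns outside $B\cup\{a\}$, and $Z_l$ is the total weight of the spanning trees of $H-l$.

Take a spanning tree of $H-l$ and an edge $xy$ on its path from $B$ to $a$. Replacing that edge by the triple $\{x,y,l\}$ specifies a bridge tree. The construction is injective, since $l$ is recovered as the neighbor of $g$ that is off the path. It multiplies the weight by
$$\frac{w(\{x,y,l\})}{w_{xy}}=\frac{w_l}{\max(w_l,w_{xy})}\ge\frac{nw_l}{\xi_l\,\max(1,nw_{xy})}.$$
Therefore
$$Z^*\ge\sum_l\frac{nw_lZ_l}{\xi_l}\,E_l\Lambda .\tag{10}$$

Next compare $Z_l$ with $Z$. The spanning trees of $H$ in which $l$ has degree 1 have total weight $Z_l\sum_{x\ne l}w_{lx}\le nw_lZ_l$.

If $l$ has degree 2, with edges $lx$ and $ly$, then $x$ and $y$ are not both in $B$. Replacing the two edges by $xy$ gives, injectively, a spanning tree of $H-l$ with one marked edge. Since $w_{lx}w_{ly}\le w_lw_{xy}$, these trees also have total weight at most $nw_lZ_l$. So, for a random spanning tree of $H$ chosen in proportion to weight,
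$$\frac{nw_lZ_l}Z\ge\frac12\Pr(l\text{ has degree at most }2).\tag{11}$$

At least half the nodes of any tree have degree at most 2. Since $H$ has $n-k+1$ nodes and $k\le\alpha n$, every spanning tree has at least $n/3$ such columns $l$. Their values $\xi_l$ sum to at most $Kn$, so their reciprocals sum to at least $n/(9K)$. Now (10), (11) and Lemma 9 give
$$\frac{Z^*}Z\ge\frac n{18K}\cdot\frac{\sqrt n}{12000K^5}.$$

Regularity also gives $w_a/k\ge1/(Kn)$. By (9) and Lemma 7, the theorem holds with $\beta=p/(864000K^7)$. ∎

*Proof of Theorem 1.* Take $\tau=\min(1/2,\eta/8)$. By Lemma 3, for large $n$ the first row is good with probability at least $1-\eta$. For a good first row, (1), (2) and Theorem 2 give
$$E[\min(N,D)\mid\mathbf b]\ \ge\sum_{K\le k\le\alpha n}\big(p\beta\sqrt n-o(1)\big)\ \ge\ \tfrac12\,\alpha p\beta\,n^{3/2}.\qquad∎$$

## 7. REMARKS

The bound on $D$ limits what can be gained by redesigning the method. To average $o(n^{3/2})$ pivots on exponential costs, a method must give up passing through a standard tree at each level in turn. It might, for instance, start from another tree, move leaves away from their homes, or keep several sources active at once. The theorem does not cover such methods. In particular, it makes no claim about the variant of Balinski [1986] or the modification of Kleinschmidt, Lee and Schannath.

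The exponential law is used in two ways. It gives the simple weights of Lemma 6. Its tail also leaves a gap of constant order between the two largest entries of the first row, which is what allows the last leaves to be confined to one column. For uniform costs that gap is of order $1/n$, and Section 3 does not apply.

The result concerns expectations, and the constants obtained are very small. No matching upper bound is proved here. I conjecture that $n^{3/2}$ is the true order, for both exponential and uniform costs.
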